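# What the Local Law Buys: Sharp Error Bounds for Generalized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately does generalized cross-validation (GCV) predict the risk of ridge regression when the features are only known to obey a local Marchenko–Pastur law? For $N$ samples and regularization $\lambda$, Wei, Hu and Steinhardt proved the error bound $N^{-1/2+o(1)}/\lambda$ and asked for a bound that survives at $\lambda\asymp 1/N$. We determine the worst-case error up to a factor $N^{o(1)}$. Under their assumptions it is $N^{-1/2}+(N\lambda^2)^{-1}$ for $\lambda\ge N^{-1/2}$, so GCV can already fail at $\lambda=N^{-1/2}$. Under a mild tail condition, satisfied by bounded data, it is
$$N^{-1/2}+N^{-1/6}(N\lambda)^{-5/3}\qquad\text{for } 1/N\lesssim\lambda\le1.$$
Thus the root-$N$ rate persists down to $\lambda=N^{-4/5}$. At $\lambda\asymp1/N$, GCV is consistent and the exact worst-case exponent is $1/6$.

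## 1. Introduction

Ridge regression on neural representations can have a test error far above its training error, and yet the test error can be predicted from the training set. Wei, Hu and Steinhardt (2022), henceforth WHS, showed experimentally that the GCV estimator makes this prediction well. They explained the finding by a theorem whose one substantive assumption is a local Marchenko–Pastur law. With features and labels normalized in mean square, the theorem reads
$$|\mathrm{GCV}_\lambda-\mathcal R(\hat\beta_\lambda)|\le N^{-1/2+o(1)}/\lambda .$$

This bound is vacuous for $\lambda\le N^{-1/2}$, whereas their experiments take $\lambda\asymp1/N$. The loss arises in comparing the risk with its deterministic approximation. WHS ask whether that comparison can be made to scale at $\lambda\asymp1/N$ like the rest of their argument, which gives $N^{-1/2+o(1)}$.

We answer this question by finding the worst-case error allowed by the local law. The table lists the rates, omitting factors $N^{o(1)}$. Every rate in the last two rows has a matching lower bound.

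| | $\lambda=N^{-1/4}$ | $\lambda=N^{-1/2}$ | $\lambda=N^{-4/5}$ | $\lambda=N^{-1}$ |
|---|---|---|---|---|
| WHS | $N^{-1/4}$ | $1$ | vacuous | vacuous |
| Theorem 3 (no added assumption) | $N^{-1/2}$ | $1$ | — | — |
| Theorem 2 (light tails) | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/6}$ |

The second row shows that some additional assumption is needed to reach $\lambda\asymp1/N$. Ours concerns only the sizes of $\|x\|$ and $y$. Our upper bounds also use less random matrix input than WHS, who assume the local law for a whole family of transformed distributions. Our lower bounds hold even under that stronger hypothesis.

### 1.1 Related Work

GCV is due to Craven and Wahba (1978) and Golub, Heath and Wahba (1979). Hastie et al. (2022) and Patil et al. (2021) proved its consistency in the proportional regime for linear images of independent coordinates. Shinkyu (2026) treats misspecification, and Stark and Dörnemann (2026) obtain the root-$N$ rate for such designs under four moments. Young, Montúfar and Sonthalia (2027) prove consistency for a polynomial feature model.

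Building on Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) give dimension-free relative error bounds for GCV that cover $\lambda\asymp1/N$. They assume tail bounds for all linear and quadratic forms of the leading features, and their rate is nearly root-$N$ under Hanson–Wright concentration. All these high-dimensional results assume specific structure of the feature distribution. To our knowledge, the bound of WHS has remained the best one derived from the local law itself. Theorem 4 shows that the root-$N$ rate cannot be recovered from that law at $\lambda\asymp1/N$. For conditions under which anisotropic local laws hold, see Knowles and Yin (2017), Fan et al. (2026), and Ma and Misiakiewicz (2026).

Several ingredients of our proofs have precedents. Writing GCV as a weighted leave-one-out error is classical. Yaskov (2016) showed that the Marchenko–Pastur law forces concentration of resolvent quadratic forms, and Mourtada (2022) relates uneven leverage to risk by convexity. The first step of Lemma 10 is an argument of this kind. Fixed-point equations with sample-dependent weights, as in Lemma 12, appear in Malzahn and Opper (2002), Benaych-Georges and Couillet (2016), and Louart and Couillet (2018).

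## 2. Preliminaries

### 2.1 High-dimensional Ridge Regression

We observe $N$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x\in\mathbb R^P$ and $y=\beta^\top x$. They are stacked into $X$ and $\mathbf y$. The matrix $\Sigma=\mathbb E\,xx^\top$ has eigenpairs $(\lambda_j,v_j)$, and $\hat\Sigma=X^\top X/N$. Write $\|v\|_A^2=v^\top Av$.

The dimension, the distribution, $\beta$ and $\lambda$ may all depend on $N$. Throughout, for a fixed $c_0>0$,
$$\operatorname{Tr}\Sigma\le1,\qquad \|\beta\|_\Sigma\le1,\qquad c_0/N\le\lambda\le1 .$$
Neither $P$ nor $\|\beta\|$ is restricted. Define
$$Q=(XX^\top+N\lambda I)^{-1},\qquad \Pi=\lambda(\hat\Sigma+\lambda I)^{-1}=I-X^\top QX .$$
The ridge estimator is $\hat\beta=X^\top Q\mathbf y=(I-\Pi)\beta$, and its risk is $\mathcal R=\|\Pi\beta\|_\Sigma^2$.

### 2.2 Predicting the Risk

The effective regularization $\kappa>0$ solves
$$1=\frac\lambda\kappa+\frac1N\sum_j\frac{\lambda_j}{\lambda_j+\kappa}.\tag{1}$$
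It satisfies $1\le\partial\kappa/\partial\lambda\le\kappa/\lambda\le1+1/(N\lambda)$ (WHS, Appendix A.3), so $\kappa\asymp\lambda$. Put $S=\Sigma+\kappa I$, $M=\kappa S^{-1}$ and $\Delta=\Pi-M$. The GCV estimator and the omniscient risk estimate are
$$\mathrm{GCV}=\frac{N\|Q\mathbf y\|^2}{(\operatorname{Tr}Q)^2},\qquad \mathcal R_{\rm omni}=\frac{\partial\kappa}{\partial\lambda}\,\|M\beta\|_\Sigma^2 .$$

We write $Z\prec Y$, or $Z=O_\prec(Y)$, if for all $\eta,D>0$ we have $\mathbb P(|Z|>N^\eta Y)\le N^{-D}$ for large $N$. An event has *high probability* if its complement has probability $O(N^{-D})$ for every $D$.

## 3. The Error of GCV under the Local Law

### 3.1 The Random Matrix Hypothesis

**Hypothesis 1 (local law).** For every deterministic $v$ with $\|v\|_\Sigma\le1$,
$$\sup|\kappa\operatorname{Tr}Q-1|\prec N^{-1/2},\qquad \sup\kappa\,|v^\top\Delta v|\prec N^{-1/2},$$
where the suprema run over regularization levels in $(\lambda/2,3\lambda/2)$.

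This is Hypothesis 6 of WHS, whose extra factor $\sqrt{\partial\kappa/\partial\lambda}$ is of order one here. Since $v$ may depend arbitrarily on $N$, the probability bounds are uniform in $v$.

The theorem of WHS assumes more, namely that Hypothesis 1 holds for $(I+t\Sigma)^{-1/2}x$ uniformly over $|t|<1/(2\|\Sigma\|)$. We call this the *extended law*.

We say the data have *light tails* if for every $p$ there is a constant $C_p$ with
$$\mathbb E\|x\|^p\le C_p,\qquad \mathbb E|y|^p\le N^{C_p}.$$
Gaussian features qualify, as does any bounded kernel with bounded labels.

### 3.2 The GCV Theorems

**Theorem 2.** Suppose Hypothesis 1 holds and the data have light tails. Then
$$|\mathrm{GCV}-\mathcal R|+|\mathcal R_{\rm omni}-\mathcal R|\prec N^{-1/2}+N^{-1/6}(N\lambda)^{-5/3}.$$

Without any tail condition, the bound of WHS can be squared, down to the floor $N^{-1/2}$.

**Theorem 3.** Suppose Hypothesis 1 holds. Then
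$$|\mathrm{GCV}-\mathcal R|+|\mathcal R_{\rm omni}-\mathcal R|\prec N^{-1/2}+(N\lambda^2)^{-1}.$$

Neither bound on the error of GCV can be improved by a power of $N$.

**Theorem 4.** Fix $\eta\in(0,1/2)$ and a sequence $\lambda\in[c_0/N,1]$. In each case below there are centered distributions that satisfy the extended law and for which the stated inequality holds with probability tending to one.

(a) With $\|x\|\le1$ and light tails,
$$|\mathrm{GCV}-\mathcal R|\ge N^{-\eta}\big(N^{-1/2}+N^{-1/6}(N\lambda)^{-5/3}\big).$$

(b) If $\lambda\ge N^{-1/2}$, and with no tail condition,
$$|\mathrm{GCV}-\mathcal R|\ge N^{-\eta}\big(N^{-1/2}+(N\lambda^2)^{-1}\big).$$

We use the following result of WHS (Proposition 9). Under Hypothesis 1 and our normalizations,
$$\mathrm{GCV}-\mathcal R_{\rm omni}\prec N^{-1/2}.\tag{2}$$
WHS take $\mathbb Ex=0$ for convenience, but their proof of (2) does not use it. By (2), the exponent $1/6$ at $\lambda\asymp1/N$ is also sharp for $\mathcal R_{\rm omni}-\mathcal R$.

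*Remark.* Suppose the assumptions of Theorem 2 hold for all $\lambda\in[c_0/N,1]$. With high probability, GCV and $\mathcal R$ are Lipschitz in $\lambda$ with constant $N^{O(1)}$. A union bound over a grid therefore makes Theorem 2 simultaneous in $\lambda$. In particular, minimizing GCV gives risk within $N^{-1/6+o(1)}$ of the best risk on this interval.

We prove Theorem 2 in two steps. Let $\Pi_i$ be $\Pi$ with sample $i$ removed, keeping the divisor $N$. Define the leave-one-out residual and weight
$$e_i=x_i^\top\Pi_i\beta,\qquad w_i=\Big(\frac\lambda\kappa+\frac{x_i^\top\Pi_ix_i}{N\kappa}\Big)^{-1}.$$
The first step reduces the error to a deterministic bias, and the second bounds that bias.

**Proposition 5.** Under the assumptions of Theorem 2,
$$\mathrm{GCV}-\mathcal R=\mathbb E[(w_1^2-1)e_1^2]+O_\prec\big(N^{-1/2}+N^{-1/4}(N\lambda)^{-5/4}\big).$$

**Proposition 6.** Under the assumptions of Theorem 2,
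$$\mathbb E[(w_1^2-1)e_1^2]\prec N^{-1/2}+N^{-1/6}(N\lambda)^{-5/3}.$$

*Proof of Theorem 2.* The term $N^{-1/4}(N\lambda)^{-5/4}$ is the geometric mean of $N^{-1/2}$ and $N^{-1/6}(N\lambda)^{-5/3}$ with weights $1/4$ and $3/4$. Combine the two propositions with (2). ∎

For intuition about the exponent, take $\lambda=1/N$, where the bias is governed by the standard deviation of $w_1$. The local law loses precision in directions with large eigenvalues. Directions with eigenvalue at most $r\kappa$ contribute at most about $rN^{-1/2}$ to the variance of $w_1$. The remaining directions move $w_1$ by at most about $1/r$, because $\|x\|$ is of order one. Balancing $rN^{-1/2}$ against $r^{-2}$ gives $r=N^{1/6}$. Appendix A contains the proofs, and Appendix B constructs a distribution attaining this balance.

## 4. Discussion

For light-tailed data, the local law explains the consistency of GCV at $\lambda\asymp1/N$. It does not explain root-$N$ accuracy there, since it leaves room for weights $w_i$ that are slightly uneven exactly where the residuals are large.

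Our bounds are additive and worst-case over $\Sigma$. The formal theorem of WHS has $\|\Sigma\|/\lambda$ in place of $1/\lambda$. For nearly flat spectra it can therefore be smaller than ours, and under the extended law one may use whichever is smaller. We do not determine the sharp dependence on $\|\Sigma\|$, and we do not treat $\lambda\ll1/N$.

## Appendix A. Analysis of the GCV Estimator (Upper Bounds for Section 3)

### A.1 Theoretical Preliminaries

**Notation.** Set
$$\epsilon=N^{-1/2},\qquad \ell=\frac1{N\kappa}\asymp\frac1{N\lambda}\lesssim1,\qquad \nu=\epsilon^{1/2}\ell^{1/4}.$$
Up to constants, the error in Proposition 5 is $\epsilon+\ell\nu$. The bound in Proposition 6 is $\epsilon+\epsilon^{1/3}\ell^{5/3}$, which is at least $\ell\nu$.

Write $\Delta_i=\Pi_i-M$, and let $\mathbb E_i$ integrate over sample $i$ only. We abbreviate $(x,w,e)=(x_1,w_1,e_1)$. The norm $L^p(x)$ is taken with respect to $\mathbb E_1$.

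By polarization and $I-M\preceq\Sigma/\kappa$, Hypothesis 1 gives, for deterministic $u,v$,
$$u^\top\Delta v\prec\frac\epsilon\kappa\|u\|_\Sigma\|v\|_\Sigma,\qquad v^\top(I-\Pi)v\prec\frac{\|v\|_\Sigma^2}\kappa.\tag{3}$$

**Identities.** The Sherman–Morrison and Schur complement formulas give
$$\Pi=\Pi_i-\ell w_i\Pi_ix_ix_i^\top\Pi_i,\qquad Q_{ii}=\ell w_i,\qquad (QX)_{i\cdot}=\ell w_ix_i^\top\Pi_i .\tag{4}$$
Summing the last identity against $x_i$ and taking expectations,
$$\kappa(I-\mathbb E\Pi)=\mathbb E[wxx^\top\Pi_1].\tag{5}$$
Substituting the first identity of (4) and using the independence of $x$ and $\Pi_1$,
$$S\,\mathbb E\Delta_1=\tfrac1N\mathbb E[w\Pi_1xx^\top\Pi_1]-\mathbb E[(w-1)xx^\top\Pi_1].\tag{6}$$
These identities hold for any $\kappa>0$. We also have $(1+\|x\|^2)^{-1}\lesssim w\lesssim1$. Equation (1) gives
$$1/w-1=\ell\,\big(x^\top\Pi_1x-\operatorname{Tr}\Sigma M\big),\qquad\text{so}\qquad w-1\prec\ell .\tag{7}$$
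Finally,
$$\mathcal R=\|M\beta\|_\Sigma^2+2(\Sigma M\beta)^\top\Delta\beta+V,\qquad V=\|\Delta\beta\|_\Sigma^2 .\tag{8}$$
The middle term is $O_\prec(\epsilon)$ by (3), since $\|\Sigma M\beta\|_\Sigma\le\kappa$.

**Taking expectations.** Call $Z$ *tame* if each moment of $\|Z\|$ is bounded by a power of $N$. If $Z$ is tame and $Z\prec Y$, then
$$\mathbb E[|Z|^p\mid\mathcal F]\prec\mathbb E[Y^p\mid\mathcal F]+N^{-D}$$
for any $\sigma$-field $\mathcal F$ and fixed $p,D$. To see this, split on the event $|Z|\le N^\eta Y$ and apply the Cauchy–Schwarz and Markov inequalities to the remainder. We use this rule freely and omit the terms $N^{-D}$.

We have $\|\hat\beta\|^2\le\beta^\top(I-\Pi)\beta\le\|\mathbf y\|^2/(N\lambda)$ and $\|(I-M)\beta\|^2\le1/\kappa$. Hence, under light tails, $e_i$, $w_i^{\pm1}$, $\Delta\beta=(I-M)\beta-\hat\beta$ and $\beta^\top\Delta\beta$ are tame. So are their versions with samples removed.

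**Concentration.** We use three standard tools. In the first two, $Z$ is a function of the samples and $Z_i$ does not depend on sample $i$.

(C1) Let $Z,Z_i$ be tame with values in a Hilbert space, and let $\zeta\ge N^{-O(1)}$ be deterministic. If $\|Z-Z_i\|\prec\zeta$ and $\mathbb E_i\|Z-Z_i\|^2\prec\zeta^2/N$ for all $i$, then $\|Z-\mathbb EZ\|\prec\zeta$.

Indeed, the Doob martingale differences have $L^p$ norm $O_\prec(\zeta)$, and their conditional second moments have $L^{p/2}$ norm $O_\prec(\zeta^2/N)$. The Burkholder–Rosenthal inequality (Pinelis, 1994) gives $\|Z-\mathbb EZ\|_{L^p}\prec N^{1/p}\zeta$ for every $p\ge2$.

(C2) For real $Z$ and $d_i=Z-Z_i$, the moment form of the Efron–Stein inequality (Boucheron et al., 2005) gives
$$\mathbb E(Z-\mathbb EZ)^4\lesssim\mathbb E\Big(\sum_i(d_i^2+\mathbb E_id_i^2)\Big)^2 .$$

(C3) Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le B$ and $\sum_i\mathbb EY_i^2\preceq\sigma^2W$, where $0\preceq W\preceq I$. For $t\ge\sigma+B/3$, the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7) gives
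$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le8(1+\operatorname{Tr}W)\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big).$$

### A.2 Proof of Theorem 3

By (3), $\|\hat\beta\|^2\prec1/\kappa$, so the event $\|\Delta\beta\|\le N$ has high probability. On this event the variables $(v_j^\top\Delta\beta)^2$ are at most $N^2$. By (3), they are $O_\prec(\epsilon^2/\kappa^2)$ uniformly in $j$.

Now $V=\sum_j\lambda_j(v_j^\top\Delta\beta)^2$ and $\sum_j\lambda_j\le1$. Minkowski's inequality in $L^p$ on that event, for arbitrarily large $p$, gives $V\prec(N\lambda^2)^{-1}$. Also $0\le\mathcal R_{\rm omni}-\|M\beta\|_\Sigma^2\le1/(N\lambda)$. The theorem follows from (8) and (2). ∎

### A.3 Auxiliary Lemmas

For the rest of Appendix A, the assumptions of Theorem 2 are in force. We begin with crude bounds.

**Lemma 7.** The following hold, also with one or two samples removed.

(a) $\|S^{1/2}\Pi S^{1/2}\|\prec\kappa$. Hence $\|\Pi u\|_S\prec\kappa\|S^{-1/2}u\|\le\sqrt\kappa\,\|u\|$ simultaneously for all $u$. This part holds for any $\kappa\asymp\lambda$ and does not use Hypothesis 1.

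(b) $\|S^{1/2}\Delta S^{1/2}\|\prec\kappa\sqrt\ell$.

(c) For deterministic $v$ with $\|v\|_\Sigma\le1$, we have $\|\Delta v\|_S\prec\sqrt\ell$, and hence $\|\Pi v\|_\Sigma\prec1$.

*Proof.* Let $\lambda\le\mu\le N$ and $S_\mu=\Sigma+\mu I$. Truncating $x$ at norm $N^\eta$ changes no sample with high probability, and changes $\Sigma$ by $O(N^{-D})$. Apply (C3) with $B=\sigma^2=N^{2\eta}/(N\mu)$ and $W=\Sigma S_\mu^{-1}$, whose trace is at most $1/\mu$. This gives
$$\|S_\mu^{-1/2}(\hat\Sigma-\Sigma)S_\mu^{-1/2}\|\prec(N\mu)^{-1/2}.\tag{9}$$
Removing a sample changes the left side by $O_\prec(1/(N\mu))$. Taking $\mu=N^\eta\lambda$, we get with high probability
$$\hat\Sigma+\lambda I\succeq N^{-\eta}(\hat\Sigma+\mu I)\succeq\tfrac12N^{-\eta}S.$$
This proves (a).

Part (b) follows from (a), from (9) with $\mu=\kappa$, and from
$$\Delta=\lambda^{-1}\Pi\Big(\frac\lambda\kappa\Sigma-\hat\Sigma\Big)M,\qquad 0\le1-\frac\lambda\kappa\le\ell .$$

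For (c), the same identity and $\|S^{-1/2}\Sigma Mv\|\le1$ reduce the claim to $\|S^{-1/2}(\hat\Sigma-\Sigma)Mv\|\prec\sqrt\ell$. By Cauchy–Schwarz and (3),
$$(x_i^\top v)^2\le(Q^{-1})_{ii}\;v^\top X^\top QXv\prec(\|x_i\|^2+N\lambda)/\kappa\prec N .$$
Since $\|(I-M)v\|\le\kappa^{-1/2}$, the variables $f_i=x_i^\top Mv$ satisfy $f_i\prec\sqrt N$. They also satisfy $\mathbb Ef_i^2\le1$.

Restrict the vector $S^{-1/2}x_if_i/N$ to the event $\{\|x_i\|\le N^\eta,\ |f_i|\le N^{1/2+\eta}\}$. This event has high probability, and by Cauchy–Schwarz the restriction changes the mean by $O(N^{-D})$. The restricted vectors have norm at most $N^{2\eta}\sqrt\ell$ and second moment at most $N^{2\eta}\ell/N$. Apply (C1) to their sum. Dropping one or two terms does not affect the bound. ∎

The next lemma extracts moment information about the residual from the local law.

**Lemma 8.** The bounds (3) hold for $\Delta_1$ and $\Pi_1$. Moreover,
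$$e\prec N^{1/4},\qquad \big\|\mathbb E[e^2\mid x]\big\|_{L^2}\prec1 .$$

*Proof.* Let $\|v\|_\Sigma\le1$, $F=-\kappa v^\top\Delta v$ and $F_1=-\kappa v^\top\Delta_1v$. By (4),
$$F=F_1+w\,(x^\top\Pi_1v)^2/N .$$
Condition on samples $2,\dots,N$. By Markov's inequality, with conditional probability at least $1/2$ we have $0\le F-F_1\le C\|\Pi_1v\|_\Sigma^2/N$. Lemma 7(c) therefore gives
$$\mathbb P(|F_1|>2N^\eta\epsilon)\le2\,\mathbb P(|F|>N^\eta\epsilon)+N^{-D}.$$
So $F_1\prec\epsilon$, which proves the first claim.

Now take $v=\beta$. Then $we^2=N(F-F_1)\prec\sqrt N$, so $e\prec N^{1/4}$. The variables $\mathbb E[F\mid x_i]-\mathbb EF$ are projections of $F$ onto mutually orthogonal subspaces. Hence
$$\frac1N\operatorname{Var}\mathbb E[we^2\mid x]=N\operatorname{Var}\mathbb E[F\mid x]\le\operatorname{Var}F\prec\frac1N .$$
Since $\mathbb E[we^2]\prec1$ by Lemma 7(c), we get $\|\mathbb E[we^2\mid x]\|_{L^2}\prec1$. Finally use $1/w\lesssim1+\|x\|^2\prec1$. ∎

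The local law is precise for small eigenvalues, and Lemma 7 is precise for large ones. We interpolate between them.

**Lemma 9.** For deterministic $u,v$ of norm at most one,
$$u^\top\Delta_1v\prec\nu,\qquad u^\top\Delta_1\beta\prec\nu/\sqrt\kappa=N^{1/4}\ell^{3/4}.$$
The same bounds hold when $u,v$ are functions of $x$ with norm $O_\prec(1)$.

*Proof.* Split the spectrum of $S$ into $O(\log N)$ dyadic bands. It suffices to treat $u,v$ that each lie in a single band. Then $\|u\|_\Sigma\|S^{-1/2}u\|\le\sqrt2$, and likewise for $v$. Multiplying the bound of Lemma 8 by those of Lemma 7(b) and (c),
$$(u^\top\Delta_1v)^2\prec\frac\epsilon\kappa\|u\|_\Sigma\|v\|_\Sigma\cdot\kappa\sqrt\ell\,\|S^{-1/2}u\|\|S^{-1/2}v\|\lesssim\nu^2,$$
$$(u^\top\Delta_1\beta)^2\prec\frac\epsilon\kappa\|u\|_\Sigma\cdot\sqrt\ell\,\|S^{-1/2}u\|\lesssim\nu^2/\kappa .$$
The last assertion follows by conditioning on $x$, which is independent of $\Delta_1$. ∎

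From now on write
$$\theta=\mathbb E\Delta_1\beta,\qquad m=\mathbb E[e\mid x]=x^\top(M\beta+\theta),\qquad \tilde e=e-m=x^\top(\Delta_1\beta-\theta).$$
Lemmas 7 and 8 give $\|\theta\|_S\prec\sqrt\ell$ and $\|m\|_{L^4}\prec1$.

### A.4 Proof of Proposition 5

**The GCV estimator.** By (4), $\frac1N\sum_iw_i^2e_i^2=(\kappa\operatorname{Tr}Q)^2\,\mathrm{GCV}$. By Hypothesis 1, (2) and $\mathcal R_{\rm omni}\lesssim1$, this tame variable equals $\mathcal R_{\rm omni}+O_\prec(\epsilon)$. Taking expectations and using (2) again,
$$\mathrm{GCV}=\mathbb E[w^2e^2]+O_\prec(\epsilon).$$

**The risk.** It remains to show $\mathcal R=\mathbb Ee^2+O_\prec(\epsilon+\ell\nu)$. Put $V_1=\|\Delta_1\beta\|_\Sigma^2$. The analogue of (8) for $\Pi_1$, together with Lemma 8, gives
$$\mathbb Ee^2=\|M\beta\|_\Sigma^2+\mathbb EV_1+O_\prec(\epsilon).$$
So it suffices to prove $V-\mathbb EV_1\prec\epsilon+\ell\nu$.

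By (4), $\Delta\beta=\Delta_1\beta-\ell we\,\Pi_1x$. Expanding the square and using Lemma 7(a),
$$N(V-V_1)\prec|e\psi|+|e\chi|+\ell e^2,$$
where
$$\psi=x^\top\Sigma S^{-1}\Delta_1\beta,\qquad \chi=\kappa^{-1}x^\top\Delta_1\Sigma\Delta_1\beta .$$
Lemma 7(b) and (c) give $\|\kappa^{-1}\Delta_1\Sigma\Delta_1\beta\|_S\prec\ell$. Let $\Lambda=N^{1/4}\ell^{5/4}$. Lemmas 7 and 9 yield the pointwise and $L^2(x)$ bounds below, in the sense of $\prec$. Each $L^4(x)$ bound is the geometric mean of the other two.

| | pointwise | $L^2(x)$ | $L^4(x)$ |
|---|---|---|---|
| $\tilde e$ and $\psi$ | $N^{1/4}\ell^{3/4}$ | $\ell^{1/2}$ | $\Lambda^{1/2}$ |
| $\chi$ | $N^{1/2}\ell^{3/2}$ | $\ell$ | $\Lambda$ |

Since $\|m\|_{L^4}\prec1$, Hölder's inequality bounds the $L^2(x)$ norms of $e\psi$, $m\chi$ and $e^2$ by $O_\prec(1+\Lambda)$. The pointwise bound on $\tilde e$ gives $\|\tilde e\chi\|_{L^2(x)}\prec N^{1/4}\ell^{7/4}\lesssim\Lambda$. With $\zeta=\epsilon(1+\Lambda)=\epsilon+\ell\nu$, we conclude that
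$$\mathbb E_1(V-V_1)^2\prec\zeta^2/N .$$
The pointwise bounds and $e\prec N^{1/4}$ give $V-V_1\prec\epsilon+N^{-1/4}\ell^{3/2}\lesssim\zeta$. Thus $\mathbb EV-\mathbb EV_1\prec\zeta$, and (C1) gives $V-\mathbb EV\prec\zeta$. ∎

### A.5 Proof of Proposition 6

We first bound the spread of the weights. This step determines the exponent.

**Lemma 10.** $\delta:=\|w-1\|_{L^2}\prec\epsilon^{1/3}\ell^{2/3}$.

*Proof.* If $\ell\le\epsilon$, the claim follows from (7). Assume $\ell>\epsilon$. Since $w\lesssim1$,
$$\delta^2\lesssim\mathbb E\frac{(w-1)^2}w=(\mathbb Ew-1)+(\mathbb Ew^{-1}-1).$$
We bound both terms from above.

By (1) and (4), $\operatorname{Tr}\Delta=\frac\lambda\kappa\sum_i(w_i-1)$. Each $v_j^\top\Delta v_j$ is always at most $\lambda_j/\kappa$, because $\Pi\preceq I$. By (3), it is also $O_\prec(\epsilon\lambda_j/\kappa)$. Summing the expectations gives $\mathbb Ew-1\le N^\eta\epsilon\ell$ for every $\eta>0$ and large $N$.

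By (7), $\mathbb Ew^{-1}-1=\ell\sum_j\lambda_j\,\mathbb E[v_j^\top\Delta_1v_j]$. Let $r\ge1$. By Lemma 8, the indices with $\lambda_j\le r\kappa$ contribute $O_\prec(\ell\epsilon r)$.

Let $J$ project onto the remaining eigenvectors and put $\Gamma=\Sigma S^{-1}J$. By (6), those indices contribute
$$\ell\operatorname{Tr}(\Gamma S\,\mathbb E\Delta_1)=\frac\ell N\mathbb E[w\,x^\top\Pi_1\Gamma\Pi_1x]-\ell\,\mathbb E[(w-1)\,x^\top\Pi_1\Gamma x].$$
The first term is $O(\ell/N)$. Since $\|M\Gamma\|\le1/r$, Lemma 9 gives $x^\top\Pi_1\Gamma x\prec1/r+\nu$. Altogether,
$$\delta^2\prec\ell\epsilon r+\ell\delta\,(1/r+\nu).$$
As $\ell^2\nu^2\lesssim\ell\epsilon$, this implies $\delta^2\prec\ell\epsilon r+\ell^2/r^2$. Take $r=(\ell/\epsilon)^{1/3}$. ∎

Next we bound the fluctuation of the residual over the training set.

**Lemma 11.** $\|\operatorname{Var}(e\mid x)\|_{L^2}\prec\ell$.

*Proof.* Fix $\eta>0$. If $\ell\ge N^{-\eta}$, Lemma 8 gives the bound $O_\prec(N^\eta\ell)$. Since $\eta$ is arbitrary, it suffices to prove $\|\tilde e\|_{L^4}^2\prec\ell$ when $\ell<N^{-\eta}$.

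For $i\ge2$, let $\Pi_{1i}$ omit samples $1$ and $i$. Let $e_i'=x_i^\top\Pi_{1i}\beta$ and $w_i'$ be the residual and weight of sample $i$ after sample $1$ is removed. By (4),
$$d_i:=e-x^\top\Pi_{1i}\beta=-h_ie_i',\qquad h_i=\ell w_i'\,x_i^\top\Pi_{1i}x .$$
The vector $(h_i)_{i\ge2}$ is $QXx$, with $Q$ and $X$ formed without sample $1$. Hence $\sum_ih_i^2\le\|x\|^2/(N\lambda)\prec\ell$. By Lemma 7(a), both $\mathbb E_ih_i^2$ and $\mathbb E_1h_i^2$ are $O_\prec(\ell^2\kappa)=O_\prec(\ell/N)$.

Cauchy–Schwarz now gives
$$\Big(\sum_i(d_i^2+\mathbb E_id_i^2)\Big)^2\prec\ell\sum_i\Big(h_i^2(e_i')^4+\mathbb E_i[h_i^2(e_i')^4]\Big).$$
Apply (C2) conditionally on $x$ and take expectations. Since $e_i'$ does not depend on $x$, we obtain
$$\mathbb E\tilde e^4\prec\ell^2\,\mathbb E(e_2')^4 .$$

The variable $e_2'$ has the same law as $e-d_2=m+\tilde e-d_2$, and $d_2\prec\ell|e_2'|$. Therefore
$$\|e_2'\|_{L^4}\prec1+\sqrt\ell\,\|e_2'\|_{L^4}.$$
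Because $\ell<N^{-\eta}$, the last term can be absorbed. Thus $\|e_2'\|_{L^4}\prec1$ and $\mathbb E\tilde e^4\prec\ell^2$. ∎

*Proof of Proposition 6.* Let $B_0=\epsilon+\epsilon^{1/3}\ell^{5/3}$, so that $\ell\nu\le B_0$. Define a function of $x$ alone by
$$\xi=(\lambda/\kappa+\ell x^\top Mx)^{-1}-1 .$$
Lemma 9 gives $w-1=\xi+O_\prec(\ell\nu)$. We may therefore interchange $w-1$ and $\xi$ in the expectations involving $e^2$ or $me$ below, at a cost $O_\prec(B_0)$. By (7) and Lemma 10, $\xi\prec\ell$ and $\ell\|\xi\|_{L^2}\prec B_0$. We have
$$\mathbb E[(w^2-1)e^2]=\mathbb E[\xi^2e^2]+2\,\mathbb E[\xi\operatorname{Var}(e\mid x)]+2\,\mathbb E[\xi m^2]+O_\prec(B_0).$$
By Cauchy–Schwarz and Lemmas 8 and 11, the first two terms are $O_\prec(\ell\|\xi\|_{L^2})=O_\prec(B_0)$.

For the third term, multiply (6) by $u^\top$ on the left and $\beta$ on the right, where $u=\theta$ or $u=M\beta+\theta$. In both cases $\|u\|_\Sigma\prec1$ and $x^\top u$ is tame. Lemma 7(c) then gives
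$$u^\top S\theta=-\mathbb E[(w-1)(x^\top u)e]+O_\prec(1/N).$$

Taking $u=\theta$ and applying Cauchy–Schwarz,
$$\|\theta\|_S^2\prec\mathbb E[(w-1)^2e^2]+1/N\prec B_0 .$$
Taking $u=M\beta+\theta$ and using Lemma 8,
$$-\mathbb E[(w-1)me]=\kappa\,\mathbb E[\beta^\top\Delta_1\beta]+\|\theta\|_S^2+O_\prec(1/N)\prec B_0 .$$
Finally, $\mathbb E[\xi m^2]=\mathbb E[\xi me]=\mathbb E[(w-1)me]+O_\prec(B_0)$. ∎

## Appendix B. Matching Lower Bounds (Proof of Theorem 4)

Constants in this appendix may depend on $\eta$. Put $\tau=N^{-10}$.

### B.1 Two One-dimensional Examples

When $P=1$, the transformations in the extended law only rescale $x$ by a factor of order one. Both $\lambda/\kappa$ and $\lambda\operatorname{Tr}Q$ lie in $[1-1/N,1]$, so the first half of Hypothesis 1 is automatic.

**Sampling error.** Let $y$ be uniform on $\{0,\pm1\}$ and $x=\tau y$. Up to errors $O(1/N)$, for $\|v\|_\Sigma\le1$,
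$$\kappa v^\top\Delta v=v^\top(\Sigma-\hat\Sigma)v,\qquad \mathrm{GCV}=\frac1N\sum_iy_i^2,\qquad \mathcal R=\frac23 .$$
Hoeffding's inequality gives the extended law. By the central limit theorem, $|\mathrm{GCV}-\mathcal R|\ge N^{-\eta/4}\epsilon$ with probability tending to one.

This proves both parts of Theorem 4 whenever the second term in parentheses is at most $N^{\eta/2}\epsilon$. From now on we assume that it is larger.

**Rare large features.** In part (b), our assumption gives $\lambda\le s<N^{-\eta/2}$ for $s=\lambda^2/\epsilon$. Let $x=y$ be symmetric with $x^2=s$ outside an event of probability $\exp(-N)$. On that event, choose the value of $x^2$ that makes $\mathbb Ex^2=1$.

With high probability $\hat\Sigma=s$. Then $\Pi\asymp\epsilon/\lambda$ and $M\lesssim\lambda\le\epsilon/\lambda$. These estimates survive rescaling $x$ and $\lambda$ by factors of order one, so the extended law holds. Moreover $\mathcal R=\Pi^2$ and $\mathrm{GCV}=(1+O(1/N))\,s\Pi^2$. Thus $\mathcal R-\mathrm{GCV}\asymp(N\lambda^2)^{-1}$, which proves part (b). ∎

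### B.2 An Auxiliary Lemma

For part (a), we need to verify the local law for a mixture with unequal weights.

**Lemma 12.** Let $\|x\|\le1$, and let $\kappa\asymp\lambda$ be arbitrary. Let $w_*\in[1/2,2]$ be a random variable sampled jointly with $x$, with copies $w_{*,i}$. Put $S_*=\mathbb E[w_*xx^\top]+\kappa I$ and $z=S_*^{-1/2}x$. Suppose $u^\top z\prec1$ uniformly over deterministic unit vectors $u$, and that almost surely
$$\rho:=\frac\lambda\kappa+\frac{\|z\|^2}N-\frac1{w_*}=O(\epsilon).$$
Then $w_i-w_{*,i}\prec\epsilon$, and $u^\top(\Pi-\kappa S_*^{-1})u\prec\epsilon\|u\|^2$ for deterministic $u$.

*Proof.* Let $A=\kappa^{-1}S_*^{1/2}\Pi S_*^{1/2}$, define $A_i$ likewise, and put $\bar A=\mathbb EA$. Lemma 7(a) gives $\|A_i\|\prec1$. By (4), $A_i-A=w_iA_iz_iz_i^\top A_i/N$. So $u^\top(A_i-A)v\prec1/N$ for deterministic unit $u,v$.

By (C1), both $u^\top(A-\bar A)v$ and $u^\top(A_1-\bar A)v$ are $O_\prec(\epsilon)$. Now $1/w=\lambda/\kappa+z^\top A_1z/N$, where $z$ is independent of $A_1$ and $\|z\|^2\lesssim N$. Hence
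$$w=\hat w+O_\prec(\epsilon),\qquad \hat w:=(\lambda/\kappa+z^\top\bar Az/N)^{-1}\asymp1 .$$

Identity (5) reads $I-\kappa S_*^{-1}\bar A=\mathbb E[wzz^\top A_1]$. Testing against deterministic unit vectors shows that the right side is $\mathbb E[\hat wzz^\top]\bar A+O_\prec(\epsilon)$ in operator norm. Set
$$d=\hat w-w_*,\qquad K=\mathbb E[d\,zz^\top],\qquad H=\kappa S_*^{-1}+\mathbb E[\hat wzz^\top]=I+K .$$
Since $\hat w\asymp w_*$, we have $H\succeq cI$. Thus $\|\bar A-H^{-1}\|\prec\epsilon$, and consequently
$$\frac d{\hat ww_*}=\frac1Nz^\top H^{-1}Kz+O_\prec(\epsilon).\tag{10}$$

The block matrix $\begin{pmatrix}H&K\\K&\mathbb E[d^2zz^\top/\hat w]\end{pmatrix}$ is positive semidefinite, so $KH^{-1}K\preceq\mathbb E[d^2zz^\top/\hat w]$. Multiplying (10) by $d$ and taking expectations therefore gives
$$\mathbb E\frac{d^2}{\hat ww_*}\le\mathbb E\Big[\frac{d^2}{\hat w}\cdot\frac{\|z\|^2}N\Big]+O_\prec(\epsilon\|d\|_{L^2}).$$
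Substitute $\|z\|^2/N=1/w_*-\lambda/\kappa+\rho$. This yields $\|d\|_{L^2}\prec\epsilon$.

By Cauchy–Schwarz, $\|K\|\le\|d\|_{L^2}\sup_{\|u\|=1}\|u^\top z\|_{L^4}^2\prec\epsilon$. Hence $\|\bar A-I\|\prec\epsilon$, and (10) gives $d\prec\epsilon$. Both conclusions follow. ∎

### B.3 The Construction

Put $L=1/(N\lambda)$ and $B_1=\epsilon^{1/3}L^{5/3}$. We are assuming $B_1>N^{\eta/2}\epsilon$, so $L\ge N^{-1/5}$. Choose two scales
$$r_1=N^{\eta/10},\qquad r_2=(L/\epsilon)^{1/3}\ge N^{1/10}.$$
Let $k=\lceil5/\eta\rceil$, so that $r_1^{-k}\le\epsilon$. Define constants $b_1,\dots,b_k$ by the partial fraction expansion
$$\sum_{i=1}^k\frac{i\,b_i}{i+\sigma}=1-\prod_{i=1}^k\frac\sigma{i+\sigma}.\tag{11}$$
For $h=1,2$ set
$$n_h=\Big\lfloor\frac1{15k^2r_h\lambda}\Big\rfloor,\qquad \gamma_h=\frac{n_h}{4N\max_i|b_i|}\asymp\frac L{r_h}.$$
Then $\gamma_1\to0$ and $\gamma_2/\gamma_1\lesssim N^{-1/20}$. Put $p=(\gamma_2/\gamma_1)^2$.

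**Types.** Under an auxiliary law $\mathbb P_*$, let $s_1\in\{0,\pm1\}$ and $s_2\in\{\pm1\}$ be independent and symmetric, with $\mathbb P_*(s_1\ne0)=p$. Define
$$\phi_1=\gamma_1s_1-\gamma_2s_2,\qquad \phi_2=2\gamma_2s_2,\qquad q=1+\phi_1+\phi_2 .$$
The *type* $(s_1,s_2)$ of a sample is drawn from the law with density $q$ with respect to $\mathbb P_*$. Set $w_*=1/q$, so that $\mathbb E[w_*f]=\mathbb E_*f$ for every function $f$ of the type. The choice of $p$ gives
$$\mathbb E_*\phi_1=\mathbb E_*\phi_2=0,\qquad \mathbb E\phi_1=\gamma_1^2p-\gamma_2^2=0,\qquad \mathbb E\phi_2=2\gamma_2^2 .\tag{12}$$

**Coordinates.** Given the type, the coordinates of $x$ have fixed magnitudes and independent uniform signs. There are three kinds.

- For each $h\in\{1,2\}$ and $i\le k$, there are $n_h$ coordinates with square $a_j=ir_h\lambda\,(1+b_iN\phi_h/n_h)$. For a given $h$, these form *group $h$*.
- One coordinate has square $a_j=1/4$.
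- The *label coordinate* equals $\tau y$, where $y^2=(1+s_1^2/\sqrt p)/4$.

The label $y$ is a linear function of $x$. Since $|b_iN\phi_h/n_h|\le1/2$, we have $\|x\|^2\le1/2$ for large $N$. By the symmetry of $s_1$ and $s_2$, $\mathbb Ey^2=\mathbb E_*y^2\in[1/4,1/2]$. Also $\mathbb Ey^4\lesssim1$ and $y^2\lesssim N^{1/6}$. So the data have light tails.

The matrix $\Sigma$ is diagonal. For coordinates other than the label, write $\lambda_j=\mathbb Ea_j$ and $a_j^*=\mathbb E_*a_j$. By (12), $\lambda_j=a_j^*$ outside group 2. In group 2,
$$\frac{\lambda_j}{a_j^*}=1+O(\gamma_2),\qquad \Big|\frac\kappa{a_j^*+\kappa}-\frac\kappa{\lambda_j+\kappa}\Big|\lesssim\frac{\gamma_2}{r_2}\asymp\epsilon r_2\asymp\frac{\epsilon\lambda_j}\kappa.\tag{13}$$

### B.4 Verifying the Extended Law

Here $\|\Sigma\|=1/4$, so the transformations have $|t|<2$. The eigenvalues in groups 1 and 2 are $O(r_2\lambda)=O(N^{-7/10})$. A transformation therefore multiplies their $a_j$ by deterministic factors $1+O(\epsilon)$. It rescales the other two coordinates by factors of order one. In particular, $\|x\|\le1$ and (13) remain valid.

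Fix such a $t$ and a level $\lambda'\in(\lambda/2,3\lambda/2)$. In this subsection all quantities refer to the transformed distribution at level $\lambda'$. Our estimates are uniform in $(t,\lambda')$, and all the quantities are Lipschitz in $(t,\lambda')$ with constant $N^{O(1)}$. A union bound over a grid then gives the required suprema.

Let $x'$ be $x$ without its label coordinate, and define $X',Q',\Pi'$ accordingly. Then $\|Q-Q'\|\lesssim N^{-18}$, which is negligible everywhere below.

**Directions orthogonal to the label.** We apply Lemma 12 to $x'$. Hoeffding's inequality gives $u^\top z\prec1$. By (1), with sums over the coordinates of $x'$,
$$\rho=\Big[\frac1N\sum_j\frac{a_j-a_j^*}{a_j^*+\kappa}-\phi_1-\phi_2\Big]+\frac1N\sum_j\Big(\frac{a_j^*}{a_j^*+\kappa}-\frac{\lambda_j}{\lambda_j+\kappa}\Big)+O(\epsilon).$$
Up to $O(\epsilon)$, group $h$ contributes $\phi_h\sum_iib_i/(i+\sigma_h)$ to the first average, where $\sigma_h=\kappa/(r_h\lambda)\lesssim1/r_1$. By (11), the bracket is therefore $O(\epsilon)$. By (13), the second average is $O(\epsilon r_2n_2/N)=O(\epsilon)$.

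So Lemma 12 applies and gives $w_i-w_{*,i}\prec\epsilon$. Since $\mathbb Ew_*=1$,
$$\kappa\operatorname{Tr}Q=\frac1N\sum_iw_i=1+O_\prec(\epsilon).$$
Every coordinate of $x'$ has $\lambda_j\gtrsim\kappa$. Hence $\|u\|^2\lesssim\|u\|_\Sigma^2/\kappa$ for $u$ supported on these coordinates. Lemma 12 and (13) then give
$$u^\top(\Pi'-M)u\prec\epsilon\|u\|_\Sigma^2/\kappa .\tag{14}$$

**The label direction.** Condition on $X'$ and the types. The signs of the labels remain independent and uniform. By the Hanson–Wright inequality, $\mathbf y^\top Q'\mathbf y-\sum_iy_i^2Q'_{ii}$ is dominated, in the sense of $\prec$, by
$$\Big(\sum_{i,j}y_i^2y_j^2(Q'_{ij})^2\Big)^{1/2}\le\|Q'\|\Big(\sum_iy_i^4\Big)^{1/2}\prec\ell\sqrt N=\epsilon/\kappa .$$
We have $Q'_{ii}=\ell(w_{*,i}+O_\prec(\epsilon))$ and $\mathbb E[w_*y^2]=\mathbb Ey^2$. Bernstein's inequality now gives
$$\kappa\,\mathbf y^\top Q'\mathbf y=\mathbb Ey^2+O_\prec(\epsilon).\tag{15}$$

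**Cross terms.** By Hoeffding's inequality and Lemma 7(a),
$$x_i'^\top\Pi_i'u\prec\|\Pi_i'u\|_\Sigma\prec\kappa\|S^{-1/2}u\| .$$
By (4), every entry of $Q'X'u$ is thus $O_\prec(\|S^{-1/2}u\|/N)$. Hoeffding's inequality over the label signs gives
$$\mathbf y^\top Q'X'u\prec\epsilon\|S^{-1/2}u\|\lesssim\epsilon\|u\|_\Sigma/\kappa .\tag{16}$$
The same argument proves (16) with one sample removed.

Now let $\|v\|_\Sigma\le1$. Write $Xv=\alpha\mathbf y+X'u$, where $|\alpha|\le2$ and $\|u\|_\Sigma\le1$. Up to negligible errors,
$$v^\top(I-\Pi)v=(Xv)^\top Q'Xv,\qquad v^\top(I-M)v=\alpha^2\,\mathbb Ey^2/\kappa+u^\top(I-M)u .$$
Estimates (14)–(16) give $v^\top\Delta v\prec\epsilon/\kappa$. The extended law follows.

### B.5 Proof of Theorem 4(a)

Return to $t=0$ and level $\lambda$. By Proposition 5 and $w-w_*\prec\epsilon$,
$$\mathrm{GCV}-\mathcal R=\mathbb E[(w_*^2-1)e^2]+O_\prec(\epsilon+\ell\nu).$$
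Since $B_1>N^{\eta/2}\epsilon$ and $\ell\nu\asymp\epsilon^{1/4}B_1^{3/4}$, the error term is $O_\prec(N^{-\eta/8}B_1)$.

Let $\hat\beta^{(1)}$ be the ridge estimator fitted without sample 1. Averaging over the signs of $x$, and using $\tau\|\hat\beta^{(1)}\|\lesssim N^{-9}$,
$$\mathbb E[(w_*^2-1)e^2]=\mathbb E[(w_*^2-1)y^2]+\sum_j\mathbb E[(w_*^2-1)a_j]\;\mathbb E\big(\hat\beta_j^{(1)}\big)^2+O(\epsilon).$$
For any function $f$ of the type,
$$\mathbb E[(w_*^2-1)f]=\mathbb E_*\Big[\frac{(q-1)^2}qf\Big]-2(\mathbb Ef-\mathbb E_*f).\tag{17}$$

For $f=y^2$, the last term of (17) vanishes. On the event $s_1\ne0$ we have $|q-1|\ge\gamma_1/2$ and $y^2\ge1/(4\sqrt p)$. Hence
$$\mathbb E[(w_*^2-1)y^2]\gtrsim\gamma_1^2\sqrt p=\gamma_1\gamma_2 .$$

For $f=a_j$, the expression (17) is nonnegative outside group 2. In group 2 it is at least $-C\gamma_2\lambda_j$, by (13). The first bound in (16), applied to a coordinate vector with sample 1 removed, gives $\lambda_j(\hat\beta_j^{(1)})^2\prec1/N$. The negative terms in the sum over $j$ therefore total $O_\prec(\gamma_2n_2/N)=O_\prec(\gamma_2^2)$. This is smaller than $\gamma_1\gamma_2$ by a power of $N$.

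Finally, $\gamma_1\gamma_2\asymp L^2/(r_1r_2)=N^{-\eta/10}B_1$, which exceeds the error term by a power of $N$. With high probability,
$$\mathrm{GCV}-\mathcal R\ge cN^{-\eta/10}B_1\ge N^{-\eta}\big(N^{-1/2}+N^{-1/6}(N\lambda)^{-5/3}\big).\qquad∎$$
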